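\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\W}{\mathrm{W}}
\newcommand{\Wmin}{\underline{\mathrm{W}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{One Comparison Suffices: \\ Regret Bounds for Reviewer Assignment under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A conference that does not know its paper-reviewer affinities can assign reviewers so as to maximize worst-case welfare over an uncertainty set.
Cousins, Payan, and Zick bound the true welfare lost by this rule, both for discrete solutions and for randomly rounded continuous ones.
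We derive all three parts of their theorem from a single estimate: an assignment with large true regret loses to the true optimum at every point of the uncertainty set.
The proof needs no auxiliary lemma, and it improves their bound from $\varepsilon+(2\gamma+L)/n$ to $\varepsilon+(\gamma+L)/n$, which is tight.
We also prove their NP-hardness theorem by a direct reduction that uses only one paper.
\end{abstract}

\section{Introduction}

Large conferences match reviewers to papers using scores computed from bids, keywords, and text.
These scores are estimates, and an assignment that is best for the estimates may be poor for the true affinities.
Organizers therefore need to know how much welfare they can lose to what they do not know.

Cousins, Payan, and Zick~\cite{cpz} model this situation as Reviewer Assignment under Uncertainty (RAU).
The organizers hold a set of plausible score matrices and maximize the worst-case welfare over it.
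The problem is NP-hard, so the algorithm of~\cite{cpz}, Robust Reviewer Assignment (RRA), solves a continuous relaxation and rounds the result at random.
The method is justified by their theorem on maximin and integrality gaps~\cite[Theorem~14]{cpz}, which we regard as the main theorem of that work.
It shows that a near-optimal maximin solution, discrete or rounded, has small regret under the \emph{true} scores.

\subsection{Our Contributions}

We give a simpler proof of this theorem, under the same hypotheses and with a better constant (Theorem~\ref{thm:gaps}).
The original proof is elementary, but it tracks the welfare of two assignments separately.
It selects a proxy for the true scores inside the uncertainty set, and then chains four estimates.
Two move the assignments from the true scores to the proxy, using~\cite[Proposition~2]{cpz}, and two move them from the proxy to worst-case values.
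We instead estimate the \emph{difference} of the two assignments, once, and take an infimum.
The proposition and the chain of estimates disappear.
So does a factor of two, which came from paying for the distance to the proxy once per assignment.

The same estimate gives a stronger tail bound for RRA, and an example with two reviewers shows that the resulting bounds are tight (Section~\ref{sec:extensions}).
The proof of the main theorem does not depend on these additions.

We also reprove the hardness theorem~\cite[Theorem~10]{cpz} directly from feedback vertex set (Theorem~\ref{thm:hardness}).
The constructions of particular uncertainty sets in~\cite{cpz}, and the running time of RRA, are separate results that we neither use nor reprove.
Complete proofs appear in the appendix.

\subsection{Related Work}

The only earlier proof of the regret theorem that we know is the one in~\cite{cpz}.
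Lobo et al.~\cite{lobo} extend the model to other welfare objectives and give faster algorithms.
The original proof follows a common pattern, in which regret is bounded by twice a uniform estimation error; see~\cite[Eq.~(5)]{chenlyu} for a recent instance in robust allocation.
Applying a perturbation to the difference of two solutions is a familiar device in sensitivity analysis~\cite{bonnans}, and Gancarova and Todd~\cite{gancarova} study the loss from optimizing a misspecified linear objective.
Our step is to apply this device at all points of the uncertainty set before passing to the worst case.
We handle rounding in Theorem~\ref{thm:gaps} as in~\cite{cpz}, by linearity and Markov's inequality.
The stronger tail bound uses the standard game-theoretic idea of moving probability away from dominated strategies.

The hardness proof in~\cite{cpz} relies on the hardness of egalitarian reviewer assignment~\cite{garg}.
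It forms a convex hull of scenarios, for which one must locate the minimizers and count the defining halfspaces.
Hardness for listed scenarios is classical, even when there are only two~\cite{kouvelis,dolgui}.
Chen et al.~\cite{chen} reduce from a covering problem, as we do, but with a list of objectives.
Goerigk et al.~\cite{goerigk} turn a list of scenarios into a halfspace description by adding coordinates.
Our polytope is defined by its halfspaces from the start.
The classical two-scenario reduction from \textsc{Partition} also adapts to RAU, and we do not claim that ours is shorter.
That reduction gives only weak NP-hardness, whereas ours gives strong NP-hardness and excludes every multiplicative approximation.

\section{Reviewer Assignment under Uncertainty}

We use the model of~\cite{cpz}.
There are $n$ papers and $m$ reviewers.
An \emph{assignment} is a matrix $A\in\{0,1\}^{n\times m}$ that gives each paper $p$ exactly $k_p$ reviewers, gives each reviewer $r$ at most $u_r$ papers, and vanishes on conflicts of interest.
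Let $\cA$ be the set of assignments, assumed nonempty, and let $\tilde\cA$ be its convex hull.
\emph{Welfare} is the bilinear form
\[
\W(A,S)\doteq\frac1n\sum_{p,r}A_{p,r}S_{p,r}\enspace.
\]
The true scores $S^\ast\in[0,1]^{n\times m}$ are unknown.
Let $A^\ast$ maximize $\W(\cdot,S^\ast)$ over $\cA$, and define the \emph{regret}
\[
\Reg(A)\doteq\W(A^\ast,S^\ast)-\W(A,S^\ast)=\W(A^\ast-A,S^\ast)\enspace.
\]
The organizers use random data to build a nonempty set $\cS$ of score matrices.
Distances and diameters are measured in the entrywise $\mathcal L_1$ norm.

\begin{definition}[$(\delta,\gamma)$ Uncertainty Set~\cite{cpz}]
Let $\cE$ be the event that $\inf_{S\in\cS}\|S-S^\ast\|_1\le\gamma$.
We call $\cS$ a $(\delta,\gamma)$ uncertainty set if $\cE$ fails with probability less than $\delta$.
\end{definition}

RAU asks for an assignment that maximizes the \emph{worst-case welfare}
\[
\Wmin(A)\doteq\inf_{S\in\cS}\W(A,S)\enspace.
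\]
An \emph{adversary} is an algorithm that solves this inner minimization for a given $A$.
An \emph{$\varepsilon$-optimal discrete solution} is any $A^\varepsilon\in\cA$ with $\Wmin(B)-\Wmin(A^\varepsilon)\le\varepsilon$ for all $B\in\cA$.
An \emph{$\varepsilon$-optimal continuous solution} $\tilde A^\varepsilon$ is defined in the same way, with $\tilde\cA$ in place of $\cA$.

A \emph{rounding} of $\tilde A^\varepsilon$ is a random $A'\in\cA$ with $\Expect_{A'}[A']=\tilde A^\varepsilon$.
Here $\Expect_{A'}$ averages over the rounding alone, with $\cS$, $S^\ast$, and $\tilde A^\varepsilon$ held fixed.
The output of RRA is such a rounding, and we need nothing else about the algorithm.

\section{Hardness and Regret of Robust Assignment}

We first state the hardness result that motivates the relaxation, and then the welfare guarantee.

\subsection{Hardness with One Paper}

\begin{theorem}[Hardness of RAU]\label{thm:hardness}
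RAU is NP-hard over convex uncertainty sets with a polynomial-time adversary.
This holds even when there is one paper and $\cS$ is a bounded polytope given by $2m+2$ halfspaces with coefficients in $\{-1,0,1\}$.
For these instances, it is NP-hard to decide whether the optimal worst-case welfare is positive.
\end{theorem}

In the reduction, the reviewers are the vertices of a directed graph.
The adversary distributes one unit of affinity, and may give some to a reviewer only by also giving some to an out-neighbor.
The paper is then guaranteed positive welfare exactly when its reviewers meet every cycle.

\subsection{Maximin and Integrality Gaps}

\begin{theorem}[Maximin and Integrality Gaps]\label{thm:gaps}
Let $\cS$ be a $(\delta,\gamma)$ uncertainty set of diameter $L$, and put $\rho\doteq(\gamma+L)/n$.
Let $A^\varepsilon$ and $\tilde A^\varepsilon$ be $\varepsilon$-optimal discrete and continuous solutions, and let $A'$ be a rounding of $\tilde A^\varepsilon$.
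Then, for every $\delta'>0$:
\begin{enumerate}
\item Maximin gap: $\Prob\bigl(\Reg(A^\varepsilon)>\varepsilon+\rho\bigr)<\delta$.
\item Expected regret: $\Prob\bigl(\Expect_{A'}[\Reg(A')]>\varepsilon+\rho\bigr)<\delta$.
\item Probabilistic regret: $\Prob\bigl(\Reg(A')>(\varepsilon+\rho)/\delta'\bigr)<\delta'+\delta$.
\end{enumerate}
\end{theorem}

Theorem~14 of~\cite{cpz} is this statement with the larger quantity $(2\gamma+L)/n$ in place of $\rho$, so it follows at once.
We do not assume that $\cS$ is closed or convex.

The reason for the bound is as follows.
Under the true scores, $A^\ast$ leads any $A$ by $\Reg(A)$.
On the event $\cE$, replacing the true scores by any point of $\cS$ changes this lead by at most $\rho$.
A lead that holds at every point of $\cS$ also holds between the worst-case welfares, and there no feasible assignment leads an $\varepsilon$-optimal one by more than $\varepsilon$.

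\section{Extensions}\label{sec:extensions}

The third bound of Theorem~\ref{thm:gaps} divides both $\varepsilon$ and $\rho$ by $\delta'$.
Organizers can reduce $\varepsilon$ by computing for longer, but $\rho$ is determined by their data.
In fact, only $\varepsilon$ needs to be divided.

\begin{proposition}[Sharper Probabilistic Regret]\label{prop:tail}
Under the hypotheses of Theorem~\ref{thm:gaps},
\[
\Prob\bigl(\Reg(A')>\varepsilon/\delta'+\rho\bigr)<\delta'+\delta\enspace.
\]
\end{proposition}

A line segment of score matrices gives matching examples.

\begin{proposition}[Tightness]\label{prop:tight}
Let $n\ge1$, $\varepsilon,\gamma,L\ge0$, and $q\in(0,1]$ satisfy $\varepsilon/q+\rho\le1$, where $\rho=(\gamma+L)/n$.
There is an instance with $n$ papers in which $\cS$ has diameter $L$ and is a $(\delta,\gamma)$ uncertainty set for every $\delta>0$, and in which a rounding of an $\varepsilon$-optimal continuous solution has regret $\varepsilon/q+\rho$ with probability at least $q$.
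For $q=1$, this solution is also an $\varepsilon$-optimal discrete solution.
\end{proposition}

The case $q=1$ attains the first two thresholds of Theorem~\ref{thm:gaps}.
Taking $q$ slightly above $\delta'<1$ and $\delta<q-\delta'$ shows that, in this parameter range, the threshold of Proposition~\ref{prop:tail} cannot be replaced by a smaller one that is independent of $\delta$.

\section{Conclusion}

The welfare guarantee for robust reviewer assignment is a statement about dominance: with high probability, every assignment with regret above $(\gamma+L)/n$ is worse than the true optimum throughout the uncertainty set.
This one comparison proves the theorem of Cousins, Payan, and Zick and yields its tight form.
Better guarantees will have to use more about the instance than $n$, $\gamma$, and the diameter of the uncertainty set.

\appendix

\section{Missing Proofs}

Appendix~\ref{appx:gaps} proves the main theorem, Appendix~\ref{appx:hard} proves hardness, and Appendix~\ref{appx:ext} proves the extensions.
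We use Markov's inequality in the following form, which is valid also for $c=0$: if $X\ge0$ and $\Expect[X]\le c$, then $\Prob(X>c/\delta')\le\delta'$.

\subsection{Maximin and Integrality Gaps}\label{appx:gaps}

\begin{proof}[of Theorem~\ref{thm:gaps}]
Suppose $\cE$ holds, so that $\|S-S^\ast\|_1\le L+\gamma=n\rho$ for all $S\in\cS$ by the triangle inequality.
For any $A\in\tilde\cA$, the entries of $A^\ast-A$ lie in $[-1,1]$, and therefore
\begin{equation}\label{eq:lead}
\W(A^\ast,S)-\W(A,S)\;=\;\Reg(A)+\W(A^\ast-A,\,S-S^\ast)\;\ge\;\Reg(A)-\rho
\qquad\text{for all }S\in\cS\enspace.
\end{equation}
Adding $\W(A,S)$ to both sides and taking infima gives $\Reg(A)-\rho\le\Wmin(A^\ast)-\Wmin(A)$.
Since $A^\ast\in\cA\subseteq\tilde\cA$, the right side is at most $\varepsilon$ for $A=A^\varepsilon$ and for $A=\tilde A^\varepsilon$.

As $\cE$ fails with probability less than $\delta$, this proves item~1.
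It also proves item~2, because $\Expect_{A'}[\Reg(A')]=\Reg(\tilde A^\varepsilon)$.
Finally, $\Reg(A')\ge0$ because $A'\in\cA$, so on $\cE$ Markov's inequality bounds the conditional probability of $\Reg(A')>(\varepsilon+\rho)/\delta'$ by $\delta'$.
This proves item~3.
\qed
\end{proof}

\subsection{NP-hardness}\label{appx:hard}

We reduce from feedback vertex set, which is NP-complete~\cite{karp}: given a directed graph $(R,E)$ and an integer $k$, decide whether some set of at most $k$ vertices meets every directed cycle.
Discarding trivial instances, we may assume that the graph has a cycle and that $1\le k\le|R|$.
We may then ask for exactly $k$ vertices.

\begin{proof}[of Theorem~\ref{thm:hardness}]
Take one paper that needs $k$ reviewers from $R$, with unit loads and no conflicts.
Assignments are the $k$-subsets $F\subseteq R$.
Let
\[
\cS\doteq\Bigl\{S\in\R^{R}\Bigm|\sum_{r\in R}S_r=1,\quad 0\le S_r\le\sum_{r':\,(r,r')\in E}S_{r'}\ \text{ for all }r\in R\Bigr\}\enspace.
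\]
This is a polytope in the unit hypercube of the stated form, and its adversary is a linear program.

The uniform distribution on the vertices of any cycle lies in $\cS$.
Conversely, the support of any $S\in\cS$ contains a cycle, since it is nonempty and each of its vertices has an out-neighbor in it.
Thus $\min_{S\in\cS}\sum_{r\in F}S_r=0$ if and only if $F$ misses some cycle.
The optimal worst-case welfare is therefore positive if and only if some $k$ vertices meet every cycle.
\qed
\end{proof}

\subsection{Sharper Tail Bound and Tightness}\label{appx:ext}

For the tail bound, we replace each dominated outcome of the rounding by $A^\ast$.

\begin{proof}[of Proposition~\ref{prop:tail}]
Suppose $\cE$ holds, and let $X\doteq\max\{\Reg(A')-\rho,\,0\}$.
Set $A''=A^\ast$ if $X>0$, and $A''=A'$ otherwise.
By~\eqref{eq:lead}, $\W(A'',S)\ge\W(A',S)+X$ for all $S\in\cS$.
Taking expectations over the rounding, and then infima over $S$, gives
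\[
\Expect_{A'}[X]\;\le\;\Wmin\bigl(\Expect_{A'}[A'']\bigr)-\Wmin(\tilde A^\varepsilon)\;\le\;\varepsilon\enspace,
\]
since $\Expect_{A'}[A'']\in\tilde\cA$.
By Markov's inequality, $X>\varepsilon/\delta'$ has conditional probability at most $\delta'$.
Adding the probability that $\cE$ fails completes the proof.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:tight}]
Take two reviewers with load bound $n$ and no conflicts, and let each paper need one review.
Let $S(t)$ be the matrix whose rows all equal $(t,0)$.
With $x\doteq\varepsilon/q$, put
\[
\cS\doteq\{S(t)\mid x\le t\le x+L/n\}\qquad\text{and}\qquad S^\ast\doteq S(x+\rho)\enspace.
\]
All scores lie in $[0,1]$, the diameter of $\cS$ is $L$, and its distance from $S^\ast$ is $\gamma$.

Let $B_i$ assign every paper to reviewer $i$.
For $A\in\tilde\cA$ we have $\Wmin(A)=\frac xn\sum_pA_{p,1}$, so the discrete and continuous optima both equal $x$.
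Hence $(1-q)B_1+qB_2$, whose worst-case welfare is $x-\varepsilon$, is $\varepsilon$-optimal.
Round it to $B_2$ with probability $q$ and to $B_1$ otherwise.
The claim follows because $\Reg(B_2)=x+\rho$, and because for $q=1$ the solution is $B_2$ itself.
\qed
\end{proof}

\end{document}
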